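# Moment Matching for Generic Multivariable Data: The Price of Poles and Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many moments a $p\times m$ model of McMillan degree $\nu$, proper or improper, can match when some of its poles and, if $p=m$, some of its zeros are prescribed. The tangential data are generic. The nodes are fixed and may carry any observable Jordan structure, with left nodes, right nodes and prescribed points kept apart. Three explicit inequalities are necessary and sufficient for a model with complex coefficients to exist, and a closed formula counts the models, with multiplicity, when there are finitely many.

For generic real one-sided data, a real model with all its poles prescribed can match $\nu+(m-1)(\lfloor\nu/p\rfloor+1)$ moments. If $p=m\ge2$ and no node is interpolated in all $m$ directions, all zeros can be prescribed too, with $m-2$ in place of $m-1$. The first number is optimal to within $m$ moments even if only stability is required. For suitably placed nodes, so is the second, even if only stability and minimum phase are required.

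## I. Introduction

### A. Context

Moment matching replaces a large linear system by a model of order $\nu$ whose transfer function agrees with the original at chosen nodes [1]. With $m$ inputs and $p$ outputs, agreement is imposed along tangential directions [2], [3], and a square model can match about $2\nu$ such vector-valued moments. Its poles and zeros are then dictated by the data, so a stable plant may yield an unstable model. The usual remedy is to match only about $\nu$ moments and to spend the remaining freedom on the poles [1], [4] or on the zeros [5].

For scalar systems the trade-off is understood. Ionescu, Iftime and Necoară [6] place $\beta$ poles and $\gamma$ zeros, with $\beta+\gamma\le\nu$, while matching $\nu$ moments. Militaru, Jungheatu, Sperilă and Ionescu [7] extend this to improper systems and to points at infinity by Möbius mappings. They propose the multivariable case as the next problem.

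### B. Motivation

With several inputs and outputs, the pole and zero constraints are determinantal rather than linear. A parameter count does not settle the problem, since the solutions may all be degenerate or all be non-real. The classical theory [8] avoids the nonlinearity by also prescribing pole and zero directions, which consumes much more freedom.

The closest results concern output feedback. Interpolants form a linear fractional family [9], so placing their poles is a feedback problem for an auxiliary plant; see [10] for a Grassmannian view of the two subjects. For a generic plant, Rosenthal [11] solved complex dynamic pole placement, and Ravi, Rosenthal and Wang [12] counted the solutions. Rosenthal and Wang [13] gave sufficient conditions over $\mathbb R$. When only poles are prescribed, our results are interpolation counterparts of theirs.

Placing poles and zeros together is a simultaneous feedback problem for two plants. Ghosh and Wang [14] give sufficient conditions for generic tuples of plants. Here the two plants are tied together by the nodes and their Jordan structure, and this creates an additional obstruction.

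### C. Contribution

For generic data, and with zeros prescribed only for square models, we prove the following.

1. Over $\mathbb C$, we give a necessary and sufficient condition for all $\nu,\beta,\gamma$ and count the solutions (Theorem III.1). Two-sided, higher-order and block moments are allowed, as are repeated or infinite poles and zeros, subject to Assumption III.1.
2. Over $\mathbb R$, for one-sided data, prescribing every pole costs no more moments than giving up one input. If no node is interpolated in all directions, prescribing every pole and zero costs no more than giving up two (Theorem III.2).
3. Up to $m$ moments, these losses are unavoidable even for stability alone (at any nodes), or for stability and minimum phase (at suitable nodes). This is Theorem III.3.

Thus, for generic one-sided data, guaranteed stability asymptotically costs the fraction $1/(m+p)$ of the moments. The familiar loss of one half is the case $m=p=1$.

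Several methods are borrowed. The boundary analysis follows the pattern of Bertram's moving lemma [15]. The real construction uses Wang's linearisation about a dependent compensator [16], [13], [14]. The converse uses the region-shrinking idea of Byrnes and Anderson [17]. The main new step is the estimate in Proposition A.3. It handles pole and zero conditions that are not in general position, and it produces exactly the additional obstruction.

### D. Paper Structure

Section II fixes the language. Section III states the problem and the theorems, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We put $n:=m+p$ and $\overline{\mathbb C}:=\mathbb C\cup\{\infty\}$. A *list* is a finite multiset in $\overline{\mathbb C}$. A *form of degree $\nu$* is a polynomial of degree at most $\nu$, whose missing roots are placed at $\infty$. Vanishing on a list of length $\beta$, with multiplicities, imposes $\beta$ linear conditions on a form. *Generic* means outside a proper algebraic subset. A set of negative dimension is empty.

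Every vector bundle on $\overline{\mathbb C}$ is a sum of line bundles $\mathcal O(e_j)$. It is *balanced* if the $e_j$ differ by at most one, or equivalently if it has no self-extensions. This is an open condition in families. A finite-dimensional $\mathbb C[\lambda]$-module $M$ is also viewed as a torsion sheaf. We write $[M]$ for its support, with multiplicities.

### B. Moments and Möbius Mappings

Let $S$ be $N\times N$, and let $L$ be $m\times N$ with rows $L_j$. The eigenvalues of $S$ are the *nodes*.

**Definition II.1.** If the rational matrix $\mathbf H$ has $m$ columns and no pole at a node, its $N$ *moments* are the columns of the matrix $\mathbf H\{S,L\}$ whose $i$th row is $\sum_jL_j\mathbf H_{ij}(S)$.

For a state-space system this is the usual $C\Pi+DL$, where $A\Pi+BL=\Pi S$. A diagonal $S$ gives tangential values, and Jordan blocks give derivatives. If $(L,S)$ is observable, every $p\times N$ matrix is the moment matrix of some plant.

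Observability requires at most $m$ Jordan blocks per node. If a node has exactly $m$ blocks and the smallest has size $j$, the moments determine the first $j$ Taylor coefficients of the whole matrix $\mathbf H$ there. We write $k(S)$ for the sum of these sizes $j$ over all such nodes.

If the Möbius mapping $\mathfrak g$ is finite at the nodes, then $(\mathbf H\circ\mathfrak g)\{S,L\}=\mathbf H\{\mathfrak g(S),L\}$. As in [7], a node at infinity can therefore be made finite, and a model of McMillan degree $\nu$ has a centred realisation of order $\nu$.

### C. Models as Subbundles

Let $\mathbf H$ be $p\times m$ of McMillan degree $\nu$. The rows of $[\,I\ \ \mathbf H\,]$ span a subbundle $\mathcal B\subset\mathcal O^p\oplus\mathcal O^m$ of rank $p$ and degree $-\nu$ [18].

Any subbundle of this rank and degree has a basis $[\,P\ \ Q\,]$ whose $i$th row consists of forms of degree $d_i$, with $\sum d_i=\nu$. This matrix has rank $p$ on all of $\overline{\mathbb C}$. Up to a common scalar, $\mathcal B$ determines the forms of degree $\nu$
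$$a_{\mathcal B}:=\det P,\qquad b_{\mathcal B}:=\det Q\quad(\text{the latter only if }p=m).$$
It comes from a model, namely $\mathbf H=P^{-1}Q$, exactly when $a_{\mathcal B}\ne0$. The roots of $a_{\mathcal B}$ are then the poles of $\mathbf H$. If $b_{\mathcal B}\neq0$, its roots are the transmission zeros.

Point a) below is a variant of Rosenbrock's structure theorem [19].

**Lemma II.1.**

a) *Let $\mathcal E$ be balanced, and let $M$ have at most $\operatorname{rank}\mathcal E$ Jordan blocks at each point. A generic homomorphism $\mathcal E\to M$ is onto and has a balanced kernel.*

b) *Let $\mathcal K=\bigoplus_{j=1}^{p+q}\mathcal O(-\kappa_j)$ be balanced of degree $-N_0$, with $q\geq0$ and $\kappa_1\le\kappa_2\le\cdots$. It has a subsheaf of rank $p$ and degree $-\nu_0$ if and only if $\kappa_1+\dots+\kappa_p\le\nu_0$, and this is equivalent to*
$$N_0\le\nu_0+q(\lfloor\nu_0/p\rfloor+1).$$
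*If $q\ge1$, the subsheaf can be chosen to be a subbundle.*

*Proof.* See the Appendix.

## III. Main Results

### A. Problem Statement

Fix square matrices $S$ and $\widetilde S$, of sizes $N$ and $\widetilde N$, carrying the right and left nodes. Fix an integer $\nu\ge0$ and lists $\mathfrak p,\mathfrak z$ of lengths $\beta,\gamma\le\nu$. The *data* are matrices $L,W,\widetilde L,\widetilde W$ of sizes $m\times N$, $p\times N$, $p\times\widetilde N$ and $m\times\widetilde N$. We seek a $p\times m$ model $\mathbf H$ of McMillan degree $\nu$ such that:

- **A)** $\mathbf H$ has no pole at a node, $\mathbf H\{S,L\}=W$ and $\mathbf H^\top\{\widetilde S,\widetilde L\}=\widetilde W$;
- **B)** the poles of $\mathbf H$ include $\mathfrak p$;
- **C)** if $\gamma>0$, then $\det\mathbf H\not\equiv0$ and the zeros of $\mathbf H$ include $\mathfrak z$.

These objectives concern the transfer function itself, so cancelled modes do not count.

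**Assumption III.1.** The matrix $S$ has at most $m$ Jordan blocks per node, and $\widetilde S$ has at most $p$. Their spectra are disjoint from each other and from $\mathfrak p$ and $\mathfrak z$. If $p\ne m$, then $\gamma=0$. If $m=p=1$, then $\mathfrak p$ and $\mathfrak z$ are disjoint.

We put $k:=k(S)+k(\widetilde S)$, where $k(\widetilde S)$ is defined with $p$ in place of $m$.

### B. The Exact Trade-off

**Theorem III.1.** *Fix $S,\widetilde S,\nu,\mathfrak p,\mathfrak z$ satisfying Assumption III.1. For generic data, a model with complex coefficients achieving A)–C) exists if and only if*
$$\Big\lceil\frac{N-\nu}{m}\Big\rceil+\Big\lceil\frac{\widetilde N-\nu}{p}\Big\rceil\le1,\tag{1}$$
$$e:=n\nu+mp-pN-m\widetilde N-\beta-\gamma\ge0,\tag{2}$$
$$k+\beta+\gamma\le2\nu+1\qquad(\text{required only if }\gamma>0).\tag{3}$$
*The models then form a set of dimension $e$. If $e=0$, their number, counted with multiplicity, is*
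$$\frac1{n^p}\Bigg|\sum_{\{\zeta_1,\dots,\zeta_p\}}\Big(\prod_i\zeta_i\Big)^{N-\widetilde N+1}\Big(\sum_i\zeta_i\Big)^{\beta+\gamma}\prod_{i<j}(\zeta_i-\zeta_j)^2\Bigg|,\tag{4}$$
*where the sum runs over all sets of $p$ distinct $n$th roots of unity.*

*Proof.* See the Appendix.

**Remark III.1.** Condition (1) says that the moments can be matched with no further constraint. Condition (2) is the parameter count for $\mathbf H$, and (3) is the parameter count for $\det\mathbf H$. The theorem says that there is no other obstruction, wherever the prescribed points lie.

The scalar models of [7] match $\nu$ moments and the value at the centring point, so $N=k=\nu+1$. Both (2) and (3) then reduce to $\beta+\gamma\le\nu$.

### C. Real Models and the Price of Stability

In the rest of this section, $\widetilde N=0$, $\nu\ge1$, and $S$ is real with at most $m$ blocks per node. We distinguish two cases:

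- $\varepsilon=1$: only the poles are constrained, and $m,p$ are arbitrary;
- $\varepsilon=2$: poles and zeros are constrained, $p=m\ge2$, and $k=0$.

Without constraints, (1) reads $N\le\nu+m(\lfloor\nu/p\rfloor+1)$.

**Theorem III.2.** *In either case, suppose that*
$$N\le\nu+(m-\varepsilon)(\lfloor\nu/p\rfloor+1).\tag{5}$$
*Then generic real $(L,W)$ have the following property. For every self-conjugate list $\mathfrak p$ of length $\nu$ containing no node, some real model of McMillan degree $\nu$ achieves A) and has exactly the poles $\mathfrak p$. If $\varepsilon=2$, its zeros can simultaneously be made equal to any self-conjugate list $\mathfrak z$ of length $\nu$.*

*Proof.* See the Appendix.

Here the exceptional set of data does not depend on $\mathfrak p$ or $\mathfrak z$. Inequality (5) has the same shape as the feedback bounds in [13], [14].

One might hope to match many more moments by asking only that the poles and zeros lie in $\mathbb H:=\{\operatorname{Re}\lambda\le0\}\cup\{\infty\}$. The next result rules this out.

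**Theorem III.3.** *In either case, suppose that*
$$N>\nu+(m-\varepsilon)\nu/p+m.\tag{6}$$

a) *If $\varepsilon=1$, there is a non-empty open set of real data, all of them moments of stable plants, for which no model of degree at most $\nu$ achieves A) with all poles in $\mathbb H$.*

b) *If $\varepsilon=2$, the nodes can be moved into the open right half-plane by a real Möbius mapping so that the following holds. There is a non-empty open set of real data, all of them moments of stable minimum-phase plants, for which no invertible model of degree at most $\nu$ achieves A) with all poles and zeros in $\mathbb H$. If there is only one node and it is positive, it need not be moved.*

*Proof.* See the Appendix.

**Remark III.2.** The right-hand sides of (5) and (6) differ by at most $m$, and by exactly $\varepsilon$ when $p$ divides $\nu$. For $N>m$, the least order that guarantees a stable real model for generic data therefore lies between
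$$\frac{p(N-m)}{m+p-1}\qquad\text{and}\qquad p\Big\lceil\frac{N-m+1}{m+p-1}\Big\rceil .$$
These bounds differ by at most $p$. A Cayley transform gives the discrete-time statements.

### D. Numerical Considerations

The proof of Theorem III.2 is constructive. One deletes the first row of $W$ (and of $L$, if $\varepsilon=2$), computes a null space, and solves linear equations. This gives a family of exact interpolants whose poles (and zeros, if $\varepsilon=2$) tend to the prescribed ones as a parameter $t$ tends to $0$.

Stability, and minimum phase if $\varepsilon=2$, thus require only linear algebra and a small $t$. Exact placement follows by Newton's method. The construction is of high-gain type, and we make no claim about its conditioning or about the error between the nodes.

## IV. Numerical Examples

### A. Ten Inputs and Ten Outputs

Take $m=p=10$, $\nu=100$, and generic one-sided data at distinct nodes. The standard pole-placing family matches $100$ moments, or $110$ if the feedthrough is also used. The theorems give the following numbers of moments.

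| Prescribed | Guaranteed over $\mathbb R$ | Exact maximum over $\mathbb C$ |
|---|---|---|
| all 100 poles | 199 | 200 |
| all 100 poles and all 100 zeros | 188 | 190 |

With nothing prescribed, the maximum is $210$. With $201$ moments, stability already fails on an open set of data.

### B. Real and Non-real Solutions

For $m=p=2$, $\beta=\gamma=\nu$ and $N=\nu+2$, formula (4) gives $2^{\nu-1}$. Take $\nu=2$, a double pole at $-1$, a double zero at $-2$, and the conditions
$$\mathbf H(\infty)=I,\qquad[\,\mathbf H(0)e_1\ \ \mathbf H(1)e_2\,]=W_0:=\begin{bmatrix}0&w\\1&0\end{bmatrix},\qquad w\ne0,1 .$$
Put $S_0=\operatorname{diag}(0,1)$. Since $C\Pi=W_0-I$ is invertible, we may normalise $\Pi=I$. Every solution then has a realisation $(S_0-B,\,B,\,W_0-I,\,I)$, and its zeros are the eigenvalues of $S_0-BW_0$.

Write $\delta=\det B$. Evaluating the two characteristic polynomials at $0$ and $1$ gives
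$$B=\begin{bmatrix}\delta-1&-w\delta-4\\ \delta+9/w&4-\delta\end{bmatrix},\qquad(w-1)\delta^2+17\delta+\frac{36}{w}-4=0 .$$
For $w=9$ there are two real models, with $\delta=0$ and $\delta=-17/8$. For $w=-9$ the discriminant is $-31$, so there is none. Nearby data lead to a nearby quadratic. Hence (1)–(3) are not sufficient over $\mathbb R$, even for generic data.

## V. Conclusion

For generic data under Assumption III.1, three inequalities decide whether a complex multivariable model can match given moments with prescribed poles and zeros. For generic one-sided data, real models with all poles prescribed come within $m$ moments of the complex limit. The same holds with all zeros prescribed as well, if the model is square and $k=0$. We have not determined the exact real threshold, and we have not treated zeros of non-square models or coinciding left and right nodes.

## Appendix

### Proof of Lemma II.1

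a) The property is open, so one example suffices, and we may treat one point $\mu$ of the support at a time. Let $w_j$, $1\le j\le J$, be the number of Jordan blocks of size at least $j$.

Consider chains $\mathcal E=\mathcal E_0\supset\dots\supset\mathcal E_J$, where $\mathcal E_j$ consists of the sections of $\mathcal E_{j-1}$ whose value at $\mu$ lies in a chosen subspace of codimension $w_j$. They form a tower of Grassmannian bundles, hence an irreducible variety. The chains with $\mathcal E_J$ balanced form an open set. It is non-empty, since each step can lower the $w_j$ summands of highest degree.

For $M'=\mathcal E/\mathcal E_J$ we always have $\dim M'/(\lambda-\mu)^jM'\ge w_1+\dots+w_j$. Equality for all $j$ is therefore an open condition, and it means $M'\cong M$. It holds for the chain of preimages of the submodules $(\lambda-\mu)^jM$ under any surjection $\mathcal E\to M$. The two open sets meet.

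b) If $\bigoplus_{j\le p}\mathcal O(-e_j)$ embeds in $\mathcal K$, with $e_1\le\dots\le e_p$, then
$$e_j\ge\kappa_j\quad\text{for all }j,\tag{7}$$
because its first $j$ summands map into the summands with $\kappa_i\le e_j$. This proves necessity.

Conversely, let $t=\nu_0-\sum_{j\le p}\kappa_j\ge0$. Take the first $p-1$ summands and a copy of $\mathcal O(-\kappa_p-t)$ in the $p$th. If $t,q\ge1$, embed that copy instead in summands $p$ and $p+1$ by two forms without a common root. This gives a subbundle.

Finally, write $\nu_0=pd+r$ with $0\le r<p$. The sum $\kappa_1+\dots+\kappa_p$ is non-decreasing in $N_0$. For $N_0=\nu_0+q(d+1)$, exactly $p-r$ indices equal $d$ and the others equal $d+1$, so the sum is $\nu_0$. For the next value of $N_0$ it is $\nu_0+1$. ∎

### Two dimension counts

We impose on $a_{\mathcal B}$ one of two conditions, each with a *cost* $\pi_a$:

- it is non-zero and vanishes on a given list, and $\pi_a$ is the length of that list;
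- it is zero, and $\pi_a=1-\deg\mathcal B$.

If $p=m$, we do the same for $b_{\mathcal B}$, with cost $\pi_b$. Otherwise $\pi_b:=0$.

**Lemma A.1.** *The subbundles $\mathcal B\subset\mathcal O^n$ of rank $p$ and degree $-\nu$ that satisfy these conditions form a set of dimension at most $n\nu+mp-\pi_a-\pi_b$.*

*Proof.* Put $\mathcal V_1=\mathcal O^p$, $\mathcal V_2=\mathcal O^m$ and $\mathcal B_i=\mathcal B\cap\mathcal V_i$. Let $\mathcal T_i$ be the saturation of the projection of $\mathcal B$ to $\mathcal V_i$. Then $\mathcal B_i\subset\mathcal T_i$ are subbundles of $\mathcal V_i$. Write their ranks as $r_i$ and $r_i+\rho$, where $\rho=p-r_1-r_2$, and their degrees as $-s_i$ and $-t_i$.

The sheaf $\mathcal C=\mathcal B/(\mathcal B_1\oplus\mathcal B_2)$ embeds in $\mathcal T_i/\mathcal B_i$ with some colength $l_i$. Comparing degrees gives
$$l_1+t_1+s_2=l_2+t_2+s_1=\nu .$$
Fix all these non-negative integers, for which there are finitely many choices. Then $\mathcal B$ is determined by:

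1. the first flag $\mathcal B_1\subset\mathcal T_1$;
2. $l_1$ elementary modifications from $\mathcal T_1/\mathcal B_1$ down to $\mathcal C$, followed by $l_2$ modifications up to a bundle $\mathcal C'$, each given by a position in $\overline{\mathbb C}$ and a point of $\mathbb P^{\rho-1}$;
3. the second flag, together with an isomorphism $\mathcal T_2/\mathcal B_2\cong\mathcal C'$.

Choices 1 and 3 are sections of fibre bundles over $\overline{\mathbb C}$, on whose fibres $GL_p$ and $GL_m$ respectively act transitively. The normal bundle of such a section is a quotient of a trivial bundle, so it has $H^1=0$. The number of parameters is therefore its degree plus its rank.

This normal bundle is filtered by the three Hom bundles between the successive quotients of the flag. In choice 3 there is also $\mathcal End(\mathcal C')$, of degree $0$. Its degree is thus $(r_i+\rho)s_i+(\operatorname{rank}\mathcal V_i-r_i)t_i$. The two ranks add up to the dimension $o$ of the set of $p$-planes in $\mathbb C^p\oplus\mathbb C^m$ that meet the summands in dimensions $r_1$ and $r_2$.

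The total number of parameters is
$$(p-r_1)(t_1+s_2)+(p-r_2)s_1+(m-r_2)t_2+\rho(l_1+l_2)+o,$$
which is at most
$$(p-r_1)\nu+(\max\{m,p\}-r_2)\nu+o.\tag{8}$$
We have $p-r_1=\operatorname{rank}\mathcal T_2\le\min\{m,p\}$. Also $o\le mp$, with strict inequality if $r_2>0$. So (8) is at most $n\nu+mp$, and is smaller by at least $\nu+1$ if $r_2>0$. If $p=m$, then $o=p^2-r_1^2-r_2^2$, and (8) equals
$$n\nu+mp-r_1(\nu+r_1)-r_2(\nu+r_2).$$

Now $a_{\mathcal B}=0$ if and only if $r_2>0$. For $p=m$, likewise, $b_{\mathcal B}=0$ if and only if $r_1>0$. This accounts for the cost of a zero form.

If $a_{\mathcal B}\ne0$, its roots are the positions of the downward modifications, so prescribing $\pi_a$ of them removes $\pi_a$ further parameters. The same holds for $b_{\mathcal B}\ne0$ and the upward modifications. ∎

Let $M=\mathbb C^{1\times N}$, with $\lambda$ acting as right multiplication by $S$. Define $\widetilde M$ from $\widetilde S$ in the same way.

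**Lemma A.2.** *The $p$-tuples in $M^p$ that generate a submodule of dimension $c$ form a set of dimension at most $(n-2)c+\min\{c,k(S)\}$. The same holds for $m$-tuples in $\widetilde M$, with $k(\widetilde S)$.*

*Proof.* Submodules have finitely many isomorphism types $M'$. Let $w_{\mu j}$ and $w'_{\mu j}$ count the Jordan blocks of $M$ and $M'$ at $\mu$ of size at least $j$. The submodules of type $M'$ form a set of dimension (cf. [20])
$$\dim\operatorname{Hom}(M',M)-\dim\operatorname{End}(M')=\sum_{\mu,j}w'_{\mu j}(w_{\mu j}-w'_{\mu j}).$$
Each term is at most $(m-2)w'_{\mu j}$, unless $w_{\mu j}=m$ and $w'_{\mu j}=1$, when it is larger by one. Since $\sum w'_{\mu j}=c$, there are at most $\min\{c,k(S)\}$ such terms. Choosing the tuple adds $pc$ parameters. The second claim follows by exchanging $m$ and $p$. ∎

### Proof of Theorem III.1

We **I)** compactify the set of interpolants, **II)** bound its degenerate part, and then prove **III)** sufficiency, **IV)** necessity and **V)** the count.

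**I)** The data are equivalent to two arbitrary homomorphisms $\Delta:\mathcal O^n\to M$ and $\widetilde\Delta:(\mathcal O^n)^*\to\widetilde M$, acting on rows and columns by
$$\Delta(x,y)=x\{S,W\}-y\{S,L\},\qquad\widetilde\Delta\binom{x}{y}=x^\top\{\widetilde S,\widetilde L\}+y^\top\{\widetilde S,\widetilde W\}.$$
Let $\mathcal B^\perp$ be the annihilator of $\mathcal B$. A model with no pole at a node achieves A) exactly when $\Delta(\mathcal B)=0$ and $\widetilde\Delta(\mathcal B^\perp)=0$.

Put $\mathcal E=(\ker\widetilde\Delta)^*$. It contains $\mathcal O^n$ and equals it away from the left nodes, so $\Delta$ extends to $\mathcal E$. Let $\mathcal K\subset\mathcal E$ be its kernel. Apply Lemma II.1 a) twice. For generic data, both homomorphisms are onto and $\mathcal K$ is balanced of degree $\widetilde N-N$.

Let $Y$ be the projective Quot scheme of subsheaves $\mathcal F\subset\mathcal K$ of rank $p$ and degree $\widetilde N-\nu$. By Lemma II.1 b), $Y$ is non-empty exactly when (1) holds, and it then contains a subbundle.

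The group $\operatorname{Ext}^1(\mathcal F,\mathcal K/\mathcal F)$ is a quotient of $\operatorname{Ext}^1(\mathcal K,\mathcal K)=0$. Hence $Y$ is smooth. By Riemann–Roch it has pure dimension $n\nu+mp-pN-m\widetilde N=e+\beta+\gamma$.

Given $\mathcal F\in Y$, let $\mathcal B$, $\mathcal B_{\mathcal E}$ and $\mathcal B_{\mathcal K}$ be the subbundles of $\mathcal O^n$, $\mathcal E$ and $\mathcal K$ with the same generic fibre as $\mathcal F$. Then $\mathcal B_{\mathcal E}/\mathcal B_{\mathcal K}\cong\Delta(\mathcal B)$. The dual of the inclusion $\mathcal B\subset\mathcal B_{\mathcal E}$ has cokernel $\widetilde M/\widetilde\Delta(\mathcal B^\perp)$. Therefore
$$(\det\mathcal F)(-[\widetilde M])=(\det\mathcal B)(-\mathfrak d),\qquad\mathfrak d:=[\Delta(\mathcal B)]+[\widetilde\Delta(\mathcal B^\perp)]+[\mathcal B_{\mathcal K}/\mathcal F].\tag{9}$$
This is a line subsheaf of $\bigwedge^p\mathcal O^n$ of degree $-\nu$, that is, a vector of forms of degree $\nu$ up to a scalar. It is the Plücker vector of $\mathcal F$ times the characteristic polynomial of $\widetilde S$, so it defines a morphism $\psi$ from $Y$ to a projective space.

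The point $\psi(\mathcal F)$ carries the same information as the pair $(\mathcal B,\mathfrak d)$. Among its components are $a_{\mathcal F}:=fa_{\mathcal B}$ and, if $p=m$, $b_{\mathcal F}:=fb_{\mathcal B}$, where the form $f$ has roots $\mathfrak d$.

Let $Z\subset\psi(Y)$ be the set where $a_{\mathcal F}$ vanishes on $\mathfrak p$ and $b_{\mathcal F}$ vanishes on $\mathfrak z$. It is cut out by $\beta+\gamma$ linear equations. Call a point of $Z$ *regular* if $\mathfrak d=0$, $a_{\mathcal B}$ vanishes at no node and is non-zero, and, for $p=m$, $b_{\mathcal B}\ne0$.

Every regular point is a solution of A)–C). Conversely, every solution gives a point of $Z$ with $\mathfrak d=0$.

**II)** The following estimate is the core of the proof.

**Proposition A.3.** *Under Assumption III.1, for generic data, the regular points of $Z$ form a set of dimension at most $e$. If $\gamma=0$ or (3) holds, the other points form a set of dimension at most $e-1$.*

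*Proof.* Let $c=\deg\mathfrak d=c_0+c_1+c_2$. Here $c_0$ is the degree of the first two terms of $\mathfrak d$ in (9). The number $c_1$ counts the points of the third term that lie in $\mathfrak p$ or $\mathfrak z$, and $c_2$ counts the rest. Only these last $c_2$ points can move, so we fix the others. We also fix which of $a_{\mathcal B}$ and $b_{\mathcal B}$ are zero. This leaves finitely many strata.

On such a stratum, $\mathcal B$ has degree $c-\nu$. If $a_{\mathcal B}\ne0$, it vanishes on a fixed sublist of $\mathfrak p$ of length at least $\beta-c_1$. Thus
$$\beta-\pi_a\le c_1\ \text{ if }a_{\mathcal B}\ne0,\qquad\beta-\pi_a=c+\beta-\nu-1\le c-1\ \text{ if }a_{\mathcal B}=0,$$
and likewise for $\gamma-\pi_b$. By Lemma A.1, the pairs $(\mathcal B,\mathfrak d)$ depend on at most $c_2+n(\nu-c)+mp-\pi_a-\pi_b$ parameters.

Fix such a pair. Since $\mathcal B$ is a subbundle, restriction maps the data linearly onto
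$$\operatorname{Hom}(\mathcal B,M)\times\operatorname{Hom}(\mathcal B^\perp,\widetilde M)\cong M^p\times\widetilde M^m .$$
By Lemma A.2, the data compatible with the pair have codimension at least $pN+m\widetilde N-(n-2)c_0-\min\{c_0,k\}$.

Apply the theorem on fibre dimensions to the set of compatible triples $(\mathcal B,\mathfrak d,\text{data})$. For generic data, the stratum has dimension at most $e+x$, where
$$x=-2c_0+\min\{c_0,k\}-nc_1-(n-1)c_2+(\beta-\pi_a)+(\gamma-\pi_b).$$
There are three cases.

*No form is zero.* For $n\ge3$ we get $x\le-c_0-(n-2)c_1-(n-1)c_2\le-c$. For $n=2$ the lists are disjoint, so the last two brackets add up to at most $c_1$, and again $x\le-c$. If $c=0$ and $a_{\mathcal B}$ vanishes at a node, we add that node to the list, which gives $x\le-1$.

*Exactly one form is zero, or both are zero and $\gamma=0$.* One bracket is at most $c-1$ and the other is at most $c_1$. Hence $x\le-1-(n-2)(c_1+c_2)\le-1$.

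*Both forms are zero and $\gamma>0$.* Then $m=p\ge2$, and (3) gives
$$x\le k+\beta+\gamma-2\nu-2-(n-2)c_1-(n-3)c_2\le-1 .$$
This proves the proposition. ∎

**III)** Assume (1)–(3). The subbundles of $\mathcal K$ form a non-empty open subset of $Y$ on which $\psi$ is injective. So $\psi(Y)$ is a projective variety of dimension $e+\beta+\gamma$. Its linear section $Z$ is therefore non-empty, of dimension at least $e$. By Proposition A.3, $Z$ has dimension exactly $e$, and so does its set of regular points.

**IV)** If (1) fails, $Y$ is empty and there is no solution. If (2) fails, Proposition A.3 leaves no regular point, and leaves no point at all when $\gamma=0$. For $\gamma>0$ every solution is regular, so in both cases there is no solution.

Now let $\gamma>0$. For observable directions, A) fixes $k$ Taylor coefficients of the whole matrix $\mathbf H$, and these take arbitrary values as $W$ and $\widetilde W$ vary. The corresponding $k$ coefficients of $\det\mathbf H$ thus define a dominant rational map from the data to $\mathbb C^k$. Under B) and C), however, $\det\mathbf H=b_{\mathcal B}/a_{\mathcal B}$ depends on at most $2\nu+1-\beta-\gamma$ parameters. If (3) fails, generic data therefore admit no solution.

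**V)** Assume (1)–(3) and $e=0$. Then $Z$ is finite, all its points are regular, and each has one preimage in $Y$. The number of solutions, with multiplicity, is $\int_Yc_1(\mathcal U)^{\beta+\gamma}$. Here $\mathcal U$ is the dual of the universal subsheaf, restricted to a point of $\overline{\mathbb C}$.

For large $t$, embed $\mathcal K$ in $\mathcal O(t)^n$, with colength $N'=nt+N-\widetilde N$. In the Quot scheme of $\mathcal O(t)^n$, the scheme $Y$ is the zero scheme of a section of the bundle with fibre $\operatorname{Hom}(\mathcal F,\mathcal O(t)^n/\mathcal K)$. The rank $pN'$ of this bundle equals the codimension of $Y$. Filtering $\mathcal O(t)^n/\mathcal K$ by points shows that $Y$ has class $c_p(\mathcal U)^{N'}$.

We now use the genus-zero Vafa–Intriligator formula [12], [21]. On this Quot scheme, a symmetric polynomial $R$ of top degree in the Chern roots of $\mathcal U$ integrates to
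$$\pm n^{-p}\sum R(\zeta_1,\dots,\zeta_p)\prod_i\zeta_i\prod_{i<j}(\zeta_i-\zeta_j)^2,$$
with the sum as in (4). Taking $R=(\prod\zeta_i)^{N'}(\sum\zeta_i)^{\beta+\gamma}$ gives (4). ∎

### Proof of Theorem III.2

Put $d=\lfloor\nu/p\rfloor$, and choose $d_1\le\dots\le d_p$ in $\{d,d+1\}$ with sum $\nu$. Put $n'=n-\varepsilon$. Let $\Delta':\mathcal O^{n'}\to M$ be the restriction of $\Delta$ to the rows $(x,y)$ with $x_1=0$ and, if $\varepsilon=2$, $y_1=0$. In both cases, $S$ has at most $m-\varepsilon+1\le n'$ blocks per node.

**I) The reduced kernel.** By Lemma II.1 a), for $\Delta'$ in a non-empty Zariski-open set $U$, the map $\Delta'$ is onto and its kernel $\mathcal K'=\bigoplus\mathcal O(-\kappa_j)$ is balanced.

By (5) and Lemma II.1 b), $\kappa_1+\dots+\kappa_p\le\nu$. Both sequences are balanced, so $\kappa_i\le d_i$ for $i\le p$. Also $N\le n'(d+1)$, so every $\kappa_j\le d+1$ and $H^1(\mathcal K'(d))=0$. Hence
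$$\Delta'\text{ maps the rows of degree at most }d\text{ onto }M.\tag{10}$$

Let $\mathcal R$ be the space of $p\times n'$ matrices $F=[\,P'\ \ Q'\,]$ whose $i$th row consists of forms of degree $d_i$ and is annihilated by $\Delta'$. Here $P'$ has $p-1$ columns.

At a point $z\in\overline{\mathbb C}$ that is not a node, the $i$th row of $F(z)$ ranges, independently of the others, over a space of dimension $\#\{j:\kappa_j\le d_i\}\ge i$. So it is always a proper linear condition for a row to lie in the span of the earlier rows. Consequently, in $\mathcal R$,
$$\operatorname{codim}\{\operatorname{rank}F(z)\le p-j\}\ge j\qquad(j=1,2).\tag{11}$$

**II) A good matrix.** Call $F$ *good* if $P'$, and also $Q'$ when $\varepsilon=2$, has rank $p-1$ on all of $\overline{\mathbb C}$. We show that a good $F$ exists for generic $\Delta'$. This is trivial for $p=1$, so let $p\ge2$.

Regard $\Delta'$ as data for a $(p-1)\times(m-\varepsilon+1)$ model, with $\beta=\gamma=0$ and order $\kappa_1+\dots+\kappa_{p-1}$. Condition (1) holds by Lemma II.1 b), and it implies (2) on dropping the ceilings. Theorem III.1 then gives $p-1$ polynomial rows in $\ker\Delta'$ that are independent at every node. By (7), their degrees are $\kappa_1,\dots,\kappa_{p-1}$.

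Hence a generic $F\in\mathcal R$ has rank at least $p-1$ at the nodes. By (11), it has rank at least $p-1$ everywhere, and rank $p$ outside a finite set.

Let $T_1$ be a constant $n'\times(p-1)$ matrix. Where $F(z)$ has rank $p$, the condition $\operatorname{rank}F(z)T_1<p-1$ has codimension two in $T_1$. At each of the finitely many other points it has codimension at least one. So $FT_1$ has rank $p-1$ everywhere for generic $T_1$.

It follows that, for generic $T\in GL_{n'}$, the matrix $FT$ is good for the data $\xi\mapsto\Delta'(\xi T^{-1})$, which also lie in $U$.

By (10), the pairs $(\Delta',F)$ form a vector bundle over $U$. Goodness is a Zariski-open condition, because $\overline{\mathbb C}$ is complete, and we have found one good pair. Hence good matrices exist for all $\Delta'$ in a non-empty Zariski-open subset of $U$. Fix real data with $\Delta'$ in this subset.

**III) Perturbation.** Let $a$ and $b$ be non-zero real forms of degree $\nu$ with roots $\mathfrak p$ and $\mathfrak z$. We write the argument for $\varepsilon=2$. For $\varepsilon=1$, omit $v$, $b$ and the second determinant.

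By (11), the good matrices that have rank $p$ at the points of $\mathfrak p$ form a non-empty Zariski-open subset of $\mathcal R$. Since $\mathcal R$ is defined over $\mathbb R$, we can choose a real such $F$.

Let $u,v$ be real columns whose $i$th entries are forms of degree $d_i$. By (10), there are real matrices $R_P,R_Q$ of degree at most $d$, linear in $(u,v)$, such that $\Delta$ annihilates the rows of $[\,u\ \ R_P\ \ v\ \ R_Q\,]$. Define
$$\Phi_t(u,v)=\big(\det[\,u\ \ P'+tR_P\,],\ \det[\,v\ \ Q'+tR_Q\,]\big).$$

The map $\Phi_0$ is linear, and it is onto the pairs of forms of degree $\nu$. Indeed, if $\det[\,u\ \ P'\,]=0$, then $u=P'\xi$ for a rational vector $\xi$. By goodness, $\xi$ has no pole in $\overline{\mathbb C}$, so it is constant. The first component thus has rank $(\nu+p)-(p-1)=\nu+1$, and so does the second.

By the implicit function theorem, $\Phi_t(u,v)=(a,b)$ has a real solution depending continuously on $t$ near $0$. For small $t\ne0$, put
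$$P=[\,tu\ \ P'+tR_P\,],\qquad Q=[\,tv\ \ Q'+tR_Q\,].$$
Then $\Delta$ annihilates the rows of $[\,P\ \ Q\,]$, and $\det P=ta$, $\det Q=tb$.

The matrix $[\,P\ \ Q\,]$ has rank $p$ off $\mathfrak p$ because $\det P=ta$. It has rank $p$ on $\mathfrak p$ because $F$ does and $t$ is small. So $\mathbf H=P^{-1}Q$ has McMillan degree $\nu$, achieves A), and has the required poles and zeros. ∎

### Proof of Theorem III.3

**I) A small disc.** Choose a real $\lambda_0$ that is not a node. Let $\mathfrak p$ consist of $\nu$ copies of $\lambda_0$. Let $\mathfrak z=\mathfrak p$ if $\varepsilon=2$, and let $\gamma=0$ otherwise.

Inequality (6) says that $e<0$, and (3) holds for $\varepsilon=2$ because $k=0$. By Proposition A.3, $Z$ is empty for generic data. Fix such real data with $(L,S)$ observable.

Let $X$ be the compact Quot scheme of all subsheaves of $\mathcal O^n$ of rank $p$ and degree $-\nu$. It contains $Y$, since $\widetilde N=0$. For a closed set $\Omega\subset\overline{\mathbb C}$, let $X_\Omega\subset X$ consist of those $\mathcal F$ for which $a_{\mathcal F}$ is zero or has all its roots in $\Omega$. If $\varepsilon=2$, require the same of $b_{\mathcal F}$. The set $X_\Omega$ is compact.

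As $\Omega$ runs over the closed discs centred at $\lambda_0$, the nested sets $X_\Omega\cap Y$ have intersection $\psi^{-1}(Z)=\varnothing$. So $X_\Omega\cap Y=\varnothing$ for one such disc, which we may take to contain no node.

For any closed non-empty $\Omega$, the condition $X_\Omega\cap Y=\varnothing$ is open in the data. This is because $X_\Omega$ is compact and the relation $\Delta(\mathcal F)=0$ is closed.

The condition also excludes every model of degree $\nu'\le\nu$ that achieves A) with poles in $\Omega$ (and is invertible with zeros in $\Omega$, if $\varepsilon=2$). Indeed, multiplying one row of its basis by a form of degree $\nu-\nu'$ with roots in $\Omega$ would give a point of $X_\Omega\cap Y$.

Let $\mathfrak g$ be a real Möbius mapping of $\mathbb H$ onto the chosen disc.

**II) Point b).** Replace $S$ by $\mathfrak g^{-1}(S)$, whose eigenvalues lie in the open right half-plane. By Section II-B, part I gives the required open set of data. If $S$ has one eigenvalue $\mu>0$, compose $\mathfrak g$ with a dilation so that $\mathfrak g(\mu)=\mu$. Then $\mathfrak g^{-1}(S)$ is similar to $S$.

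**III) Point a).** Here we must keep $S$. By observability, projection to the first $p$ coordinates gives an exact sequence
$$0\to\mathcal K_0\to\mathcal K\to\mathcal O^p\to0,\qquad\mathcal K_0\subset\mathcal O^m,\quad\mathcal O^m/\mathcal K_0\cong M .$$
The forms $a_{\mathcal F}$ depend only on this projection. Pull the sequence back by $\mathfrak g$.

Pull-back preserves splitting types, so $\mathfrak g^*\mathcal K_0\cong\mathcal K_0$ over $\mathbb R$. The resulting embedding $\mathfrak g^*\mathcal K_0\to\mathcal O^m$ extends to $\mathfrak g^*\mathcal K$, because $\operatorname{Ext}^1(\mathcal O^p,\mathcal O^m)=0$. Together with the pulled-back projection, this gives an embedding $\mathfrak g^*\mathcal K\to\mathcal O^p\oplus\mathcal O^m$. By the snake lemma, its cokernel is $M$.

The quotient map is a new set of real data for the same $S$. Its forms $a_{\mathcal F}$ are the pull-backs of the old ones, so $X_{\mathbb H}\cap Y=\varnothing$ for these data and for all nearby data.

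**IV) The plants.** Apply Theorem III.2 with an order large enough for (5), and with lists in the open left half-plane. Generic real data are then the moments of a stable plant, which is also minimum-phase if $\varepsilon=2$. Removing a proper algebraic subset from the open sets above completes the proof. ∎
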